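\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PS}{\mathcal{P}_{S}}
\newcommand{\Psub}{\mathcal{P}_{S,sub}}
\newcommand{\Peps}{\mathcal{P}_{S,\epsilon}}
\newcommand{\Pxi}{\mathcal{P}_{S,\xi}}
\newcommand{\Pex}{\mathcal{P}_{S,\epsilon,\xi}}
\newcommand{\Cone}{\mathcal{Q}_u}
\newcommand{\ft}{\widetilde{f}}
\newcommand{\st}{\widetilde{\sigma}}

\title{A Short Convergence Proof for Multiobjective Subdivision\\ with Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

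\begin{abstract}
In this article we revisit the theorem of Peitz and Dellnitz that subdivision with inexact objectives and gradients encloses the substationary points of a multiobjective problem within an explicit error set. The theorem is false as printed, even for exact data, so we give short proofs of two corrected versions. After a change of the selection step, the stated enclosure holds in the limit, with the same constant and without the connectedness assumption. For the unchanged algorithm we prove a weaker enclosure, which gives convergence for strictly convex objectives and a distance bound for strongly convex ones. The proofs use no angle estimates and no attractor theory.
\end{abstract}

\section{Introduction}
A technical design usually has to meet several conflicting goals, such as low weight and high stiffness. Its best compromises form the \emph{Pareto set} of a multiobjective optimization problem. When the objectives come from measurements or from a reduced model, their values and gradients are known only up to an error, and the natural aim is to enclose the Pareto set in a set that shrinks with this error.

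For exact data, common descent directions were constructed in \cite{FS00,SSW02}. In \cite{DSH05}, a descent step is combined with the subdivision algorithm of \cite{DH97} to cover the Pareto set by boxes. A self-contained analysis of subdivision for homeomorphisms is given in \cite{Rie17}. Peitz and Dellnitz \cite{PD17} extended the method of \cite{DSH05} to inexact data. The tightest enclosure that given gradient error bounds allow was identified in \cite{BGD19}, and inexact subdivision was applied to reduced order models in \cite{BGRV21}. Line searches with noisy scalar data are studied in \cite{BBN19,BCS21}.

The main result of \cite{PD17} is its Theorem~4.5 (we use the numbering of the arXiv version). It concerns the set $\Psub$ of substationary points and an error set $\Pex$, both defined below. If $\Pex$ is bounded and connected, the box coverings $Q_s$ of a compact neighborhood of $\Pex$ are asserted to satisfy
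\begin{equation}\label{eq:claim}
 \Psub\subset Q_s\subset\Pex
\end{equation}
and to converge to $\Psub$ as the errors vanish. The argument passes through a descent criterion obtained from angle estimates (Theorem~3.6 there) and the assertion that accumulation points of the descent iteration lie in $\Pex$ (Theorem~4.4 there). For the last step it refers to \cite{DSH05}. We are not aware of a later proof or correction.

\emph{The printed statement is false, so we cannot prove it unchanged.} Even if the second inclusion in \eqref{eq:claim} is required only for $s\to\infty$, it fails for convex quadratics with arbitrarily small errors, and for coercive polynomials with no errors. Either the algorithm or the conclusion has to change, and we treat both options.
\begin{itemize}
\item Theorem~\ref{th:original} keeps the algorithm and corrects the conclusion. Its proof consists of one mean value estimate and the maximization of one objective over a compact set. The descent map may be discontinuous, as it generally is.
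\item Theorem~\ref{th:residual} keeps the conclusion, read for $s\to\infty$, and changes the selection step to a box test of the kind used in \cite{BGD19}. The enclosure then follows from the triangle inequality, for all continuously differentiable objectives.
\end{itemize}
No result of the cited papers is used in the proofs.

Section~\ref{sec:MO} fixes the notation. Section~\ref{sec:inexact} derives the descent criterion from a single identity, and Section~\ref{sec:subdivision} contains the convergence proofs. The counterexamples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Multiobjective Optimization}\label{sec:MO}
We minimize a continuously differentiable map $F=(f_1,\dots,f_k):\R^n\to\R^k$. Norms are Euclidean, vector inequalities are componentwise, and $d_h$ is the Hausdorff distance. Let $\Delta=\{\alpha\in\R^k:\alpha\ge0,\ \sum_i\alpha_i=1\}$.

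\begin{definition}
A point $y$ \emph{dominates} $x$ if $F(y)\le F(x)$ and $F(y)\ne F(x)$. The non-dominated points form the \emph{Pareto set} $\PS$. The set of \emph{substationary points} is $\Psub=\{x:\sigma(x)=0\}$, where
\[
 \sigma(x)=\min_{\alpha\in\Delta}\Big\|\sum_i\alpha_i\nabla f_i(x)\Big\|.
\]
\end{definition}

The residual $\sigma$ is continuous, since $|\sigma(x)-\sigma(y)|\le\max_i\|\nabla f_i(x)-\nabla f_i(y)\|$. We need one standard fact, which underlies \cite{FS00,SSW02}. If $-q$ is the shortest vector in the convex hull of $a_1,\dots,a_k\in\R^n$, then
\begin{equation}\label{eq:projection}
 q\cdot a_i\le-\|q\|^2,\qquad i=1,\dots,k,
\end{equation}
because $t\mapsto\|-q+t(a_i+q)\|^2$ has a nonnegative derivative at $t=0$. Taking $a_i=\nabla f_i(x)$ shows that all objectives can be strictly decreased at once if $\sigma(x)>0$. In particular, $\PS\subset\Psub$.

\section{Descent Directions for Inexact Gradients}\label{sec:inexact}
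The available data are functions $\ft_i$ and vector fields $a_i$ with
\begin{equation}\label{eq:errors}
 |\ft_i(x)-f_i(x)|\le\xi_i,\qquad \|a_i(x)-\nabla f_i(x)\|\le\epsilon_i .
\end{equation}
They need not be continuous, and $a_i$ need not be the gradient of $\ft_i$. We omit the argument $x$ where it is clear. Put $\epsilon_*=\max_i\epsilon_i$, $\xi_*=\max_i\xi_i$ and
\[
 q_\alpha=-\sum_i\alpha_ia_i(x),\qquad \st(x)=\min_{\alpha\in\Delta}\|q_\alpha\|.
\]
We call a minimizing $\alpha$ \emph{optimal}. The triangle inequality gives
\begin{equation}\label{eq:triangle}
 \Big\|q_\alpha+\sum_i\alpha_i\nabla f_i(x)\Big\|\le\epsilon_*\quad(\alpha\in\Delta),
 \qquad\text{hence}\qquad |\sigma(x)-\st(x)|\le\epsilon_* .
\end{equation}
This is also the estimate behind \cite[Lemma~3.2]{PD17} and \cite[Lemma~2.6]{BGD19}.

\begin{definition}[\cite{PD17}]
A point $y$ \emph{confidently dominates} $x$ if $\ft_i(y)+\xi_i\le\ft_i(x)-\xi_i$ for all $i$, with at least one strict inequality. Let $\Pxi$ be the set of points that are not confidently dominated, and let
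\[
 \Peps=\{x:\sigma(x)\le2\epsilon_*\},\qquad \Pex=\Peps\cup\Pxi .
\]
\end{definition}

The formula for $\Peps$ in \cite{PD17} leaves the weights unspecified. We minimize over them, as is done for the figures of that paper.

The largest slope of $f_i$ along $q$ that is compatible with \eqref{eq:errors} is
\[
 w_i(q)=q\cdot a_i+\epsilon_i\|q\|.
\]
The \emph{inexact cone}, in the form \cite[(12)]{PD17}, is $\Cone=\{q\ne0:w_i(q)\le0\text{ for all }i\}$. When all $a_i\neq0$, the descent criterion of \cite{PD17} uses the numbers
\[
 \alpha_{min,i}=\frac{1}{\|a_i\|^2}\Big(\epsilon_i\|q_\alpha\|-\sum_{j\ne i}\alpha_j\,a_j\cdot a_i\Big),
 \qquad S(\alpha)=\sum_i\alpha_{min,i}.
\]
Adding and subtracting the term $j=i$, we obtain
\begin{equation}\label{eq:identity}
 \alpha_{min,i}=\alpha_i+\frac{w_i(q_\alpha)}{\|a_i\|^2},
 \qquad\text{hence}\qquad S(\alpha)=1+\sum_i\frac{w_i(q_\alpha)}{\|a_i\|^2}.
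\end{equation}
This identity yields \cite[Theorem~3.6]{PD17} once the role of the weights is specified. Example~\ref{ex:weights} shows that both parts fail for arbitrary weights.

\begin{theorem}\label{th:descent}
Suppose that all $a_i\ne0$, and let $\alpha\in\Delta$ satisfy $q_\alpha\ne0$.
\begin{itemize}
\item[(a)] If $S(\alpha)>1$, then $q_\alpha\notin\Cone$. If $S(\alpha)>1$ for every such $\alpha$, then $\Cone=\emptyset$.
\item[(b)] If $S(\alpha)\ge1$, and $\alpha$ is optimal or $q_\alpha\in\Cone$, then $\|\sum_i\alpha_i\nabla f_i(x)\|\le2\epsilon_*$. In particular, $x\in\Peps$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The first claim is immediate from \eqref{eq:identity}. For the second, take $\lambda\in\Delta$ with $\lambda_i$ proportional to $\|a_i\|^{-2}$. On the unit sphere, $\sum_i\lambda_iw_i(q)=\lambda\cdot\epsilon-q\cdot q_\lambda$ is smallest in the direction of $q_\lambda$, or constant if $q_\lambda=0$. In both cases the hypothesis and \eqref{eq:identity} make its minimum positive. So every $q\ne0$ has some $w_i(q)>0$.

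(b) Write $q=q_\alpha$. By \eqref{eq:identity}, some $w_i(q)\ge0$. If $\alpha$ is optimal, then \eqref{eq:projection} gives $0\le w_i(q)\le\|q\|(\epsilon_i-\|q\|)$. If $q\in\Cone$, then \eqref{eq:identity} forces all $w_i(q)=0$, so $0=\sum_i\alpha_iw_i(q)=\|q\|(\alpha\cdot\epsilon-\|q\|)$. Either way $\|q\|\le\epsilon_*$, and \eqref{eq:triangle} gives the claim.
\end{proof}

Algorithm~1 of \cite{PD17} computes a direction $p=p(x)$ as follows. It starts with an optimal $\alpha$. If $S(\alpha)\ge1$, it returns $0$. Otherwise it returns $q_\alpha$, provided that $\alpha_i\ge\alpha_{min,i}$ for all $i$. If neither test succeeds, it minimizes $\|q_\alpha\|$ again with the lower bounds $\alpha_{min,i}$ and repeats. We set $p=0$ if some $a_i=0$ or if the loop does not stop. Only two properties of $p$ are needed:
\begin{itemize}
\item[(P1)] If $p\ne0$, then $w_i(p)\le0$ for all $i$, strictly for at least one $i$.
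\item[(P2)] If $\st(x)>\epsilon_*$ or $\st(x)=0$, then $p=q_\alpha$ with $\alpha$ optimal.
\end{itemize}
By \eqref{eq:identity}, (P1) restates the two tests. For (P2), consider the first pass. If $\st(x)>\epsilon_*$, then all $w_i(q_\alpha)<0$ by \eqref{eq:projection}, so $q_\alpha$ is returned. If $\st(x)=0$, then $q_\alpha=0$ and $S(\alpha)=1$, so $0$ is returned.

\section{Subdivision Algorithm}\label{sec:subdivision}
Fix a nonempty compact set $Q$. We first analyze one descent step and then the box coverings of $Q$.

\subsection{Descent Steps with Inexact Data}
Let $c,\beta\in(0,1)$. The step of \cite[Algorithm~3]{PD17}, with backtracking, is $g(x)=x+hp(x)$. Here $h$ is the largest of $1,\beta,\beta^2,\dots$ with
\begin{equation}\label{eq:armijo}
 \ft_i(x+hp)+\xi_i\le\ft_i(x)-\xi_i+c\,h\,p\cdot a_i(x),\qquad i=1,\dots,k,
\end{equation}
and $h=0$ if there is none. By \eqref{eq:errors} and (P1), the exact objectives never increase:
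\begin{equation}\label{eq:monotone}
 f_i(g(x))\le f_i(x)+c\,h\,p\cdot a_i(x)\le f_i(x).
\end{equation}
Let $\omega(\tau)$ be the maximum of $\|\nabla f_i(z)-\nabla f_i(x)\|$ over all $i$, $x\in Q$ and $\|z-x\|\le\tau$. Define
\[
 r=\epsilon_*+\frac1{1-c}\,\inf_{\tau>0}\Big(\epsilon_*+\tau+\omega(\tau)+\frac{4\xi_*}{\beta\tau}\Big).
\]
By uniform continuity, $\omega(\tau)\to0$ as $\tau\to0$. Hence $r\to0$ as $\epsilon,\xi\to0$, and $r=\frac{2-c}{1-c}\epsilon_*$ if $\xi=0$. For Lipschitz gradients, $r=\frac{2-c}{1-c}\epsilon_*+O(\sqrt{\xi_*})$. The next lemma adapts the usual backtracking estimate, cf.\ \cite{FS00,BBN19,BCS21}.

\begin{lemma}\label{lem:stall}
If $y_j\in Q$, $y_j\to y$ and $f_1(y_j)-f_1(g(y_j))\to0$, then $\sigma(y)\le r$.
\end{lemma}

\begin{proof}
Suppose that $\sigma(y)>r$. By \eqref{eq:triangle} and the continuity of $\sigma$, there is $\tau>0$ such that, for all large $j$, the point $x=y_j$ satisfies
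\[
 (1-c)\,\st(x)\ge\epsilon_*+\tau+\omega(\tau)+\frac{4\xi_*}{\beta\tau}.
\]
By (P2) and \eqref{eq:projection}, $\|p\|=\st(x)>\tau$ and $p\cdot a_i\le-\|p\|^2$. So some trial value $h$ has $t=h\|p\|\in(\beta\tau,\tau]$, and the mean value theorem gives
\begin{align*}
 f_i(x+hp)-f_i(x)-c\,h\,p\cdot a_i
 &\le(1-c)\,h\,p\cdot a_i+t\big(\epsilon_*+\omega(\tau)\big)\\
 &\le-t\big((1-c)\|p\|-\epsilon_*-\omega(\tau)\big)\le-4\xi_* .
\end{align*}
By \eqref{eq:errors}, this $h$ satisfies \eqref{eq:armijo}. The chosen step length is therefore at least $h$, and \eqref{eq:monotone} gives $f_1(x)-f_1(g(x))\ge c\,h\|p\|^2\ge c\beta\tau^2$. This contradicts the hypothesis.
\end{proof}

The corrected form of \cite[Theorem~4.4]{PD17} follows at once.

\begin{theorem}\label{th:accumulation}
Let $x^*$ be an accumulation point of a sequence $x_{j+1}=g(x_j)$, and let $Q$ be a compact neighborhood of $x^*$. Then $\sigma(x^*)\le r$. In particular, $x^*\in\Psub$ if $\epsilon=\xi=0$.
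\end{theorem}

\begin{proof}
The sequence $f_1(x_j)$ is nonincreasing and has a convergent subsequence, so its differences tend to zero. Apply Lemma~\ref{lem:stall} to a subsequence converging to $x^*$.
\end{proof}

\subsection{Subdivision with the Original Selection Step}
Assume from now on that $\emptyset\ne\Psub\subset Q$. The algorithm starts from finitely many closed sets, called \emph{boxes}, with union $Q_0=Q$. Step $s\geq1$ has two parts.
\begin{itemize}
\item[(i)] \textbf{Subdivision.} Split the current boxes into finitely many boxes of diameter at most $d_s$, where $d_s\to0$ is a fixed sequence.
\item[(ii)] \textbf{Selection.} Keep the boxes that meet $g(Q_{s-1})$. Their union is $Q_s$.
\end{itemize}
The compact sets $Q_s$ decrease to $Q_\infty=\bigcap_sQ_s$, so $d_h(Q_s,Q_\infty)\to0$ if $Q_\infty\ne\emptyset$. By induction on $s$,
\begin{equation}\label{eq:survive}
 I\subset Q\ \text{ and }\ I\subset g(I)\quad\Longrightarrow\quad I\subset Q_\infty .
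\end{equation}
In particular, fixed points of $g$ in $Q$ are never discarded. In the proof of (b) below, the passage to a limit of preimages comes from \cite{DH97}, and $f_1$ serves as a Lyapunov function as in LaSalle's invariance principle. Starting at a maximizer of $f_1$ makes one backward step sufficient.

\begin{theorem}\label{th:original}
For the selection step (ii), the following statements hold.
\begin{itemize}
\item[(a)] Every $Q_s$ contains $\PS$. It contains $\Psub$ if $\epsilon=0$ or if the gradient bounds in \eqref{eq:errors} are strict.
\item[(b)] For every $x\in Q_\infty$ there is $y\in Q_\infty$ with $\sigma(y)\le r$ and $F(x)\le F(y)$.
\item[(c)] If $\Psub=\PS$, in particular if all $f_i$ are strictly convex, then $d_h(Q_\infty,\Psub)\to0$ as $\epsilon,\xi\to0$.
\item[(d)] If all $f_i$ are $\mu$-strongly convex, then $d_h(Q_\infty,\Psub)\le r/\mu$.
\end{itemize}
\end{theorem}

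\begin{proof}
(a) We show that the points in question are fixed. If $g(x)\ne x$, then $g(x)$ dominates $x$ by \eqref{eq:monotone} and (P1), so $x\notin\PS$. With strict bounds we also have $p\cdot\nabla f_i(x)<w_i(p)\le0$ for all $i$, so $x\notin\Psub$. If $\epsilon=0$, then $p=0$ on $\Psub$ by (P2).

(b) Let $z$ maximize $f_1$ on the compact set $C=\{u\in Q_\infty:F(u)\ge F(x)\}$, which contains $x$. A box containing $z$ is kept in each step, so there are $y_s\in Q_{s-1}$ with $\|g(y_s)-z\|\le d_s$. Along a subsequence, $y_s\to y\in Q_\infty$. By \eqref{eq:monotone}, $F(y)\ge F(z)$. Hence $y\in C$, and $f_1(y)=f_1(z)$ by maximality. Thus $f_1(y_s)-f_1(g(y_s))\to0$ along the subsequence, and Lemma~\ref{lem:stall} gives $\sigma(y)\le r$.

(c) For strictly convex objectives, a substationary point is the unique minimizer of some $\sum_i\alpha_if_i$, so $\Psub=\PS$. Now assume only this equality. By (a), $\Psub\subset Q_\infty$. Take a sequence of data with error bounds tending to zero, arbitrary points $x_m$ in the corresponding limit sets, and $y_m$ as in (b). Any accumulation point $(x,y)$ of $(x_m,y_m)$ satisfies $\sigma(y)=0$ and $F(x)\le F(y)$. Since $y\in\PS$, we have $F(x)=F(y)$ and so $x\in\PS$. The claim follows by compactness of $Q$.

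(d) Again $\Psub\subset Q_\infty$. For $x,y$ as in (b), choose $\alpha\in\Delta$ such that $\phi=\sum_i\alpha_if_i$ has $\|\nabla\phi(y)\|\le r$. The minimizer $z$ of $\phi$ lies in $\Psub$, and strong convexity gives
\[
 \frac\mu2\|x-z\|^2\le\phi(x)-\phi(z)\le\phi(y)-\phi(z)\le\frac{r^2}{2\mu}.\qedhere
\]
\end{proof}

The bounds in (a) become strict after any increase of all $\epsilon_i$, however small. Part (c) covers both problems on which this algorithm is run in \cite{PD17}, since their objectives are strictly convex.

\subsection{Subdivision with a Residual Test}
To recover the enclosure \eqref{eq:claim} for arbitrary objectives, replace (ii) by
\begin{itemize}
\item[(ii$'$)] \textbf{Selection.} Keep the boxes that contain a point $x$ with $\st(x)\le\epsilon_*$.
\end{itemize}
At each point, this requires only the first minimization in the computation of $p$. The set $\{\st\le\epsilon_*\}$ is called $P_1^r$ in \cite{BGD19}, where boxes are tested against a refinement of it within a continuation method.

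\begin{theorem}\label{th:residual}
For the selection step (ii$'$) and $s\ge1$, the set $Q_s$ contains $\Psub$ and lies within distance $d_s$ of $\Peps\cap Q$. In particular,
\[
 \Psub\subset Q_\infty\subset\Peps\subset\Pex .
\]
Moreover, $d_h(Q_s,\Psub)\to0$ and $d_h(Q_s,\Pex\cap Q)\to0$ as $s\to\infty$ and $\epsilon,\xi\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:triangle}, $\sigma(x)=0$ implies $\st(x)\le\epsilon_*$, which in turn implies $\sigma(x)\le2\epsilon_*$. So every box meeting $\Psub$ is kept, and every kept box meets the closed set $\Peps$. This proves the inclusions.

For the two limits it now suffices, by compactness, to show the following: if $x_m\to x$, where $x_m\in\Pex$ for a sequence of data with error bounds tending to zero, then $\sigma(x)=0$. Suppose that $\sigma(x)>0$. Then $x_m\notin\Peps$ for large $m$. By \eqref{eq:projection}, there is also a point $z$ with $f_i(z)<f_i(x)$ for all $i$. For large $m$ we have $f_i(z)+4\xi_i<f_i(x_m)$ for all $i$, so $z$ confidently dominates $x_m$. Thus $x_m\notin\Pxi$ either, a contradiction.
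\end{proof}

\begin{remark}
Suppose that the actual gradient errors are at most some $\epsilon'<\epsilon_*$. The same argument gives $\sigma\le\epsilon_*+\epsilon'+\omega(d_s)$ on $Q_s$. In this case \eqref{eq:claim} holds literally for all large $s$.
\end{remark}

\section{Examples}\label{sec:examples}
The following examples show why the statements of \cite{PD17} need correction. The first four satisfy the additional assumption $\epsilon_i\le\|\nabla f_i\|$ made there. Unless stated otherwise, $\ft_i=f_i$ and $a_i=\nabla f_i$, which is admissible for any error bounds.

\begin{example}[The weights]\label{ex:weights}
Take linear objectives with gradients $(1,1)$ and $(-5,1)$, and let $\epsilon=(1.1,\,0)$. The optimal weights give $q_\alpha=(0,-1)$ and $S(\alpha)=1+\frac1{20}-\frac1{26}>1$. Nevertheless $q=(-1,-6)$ lies in $\Cone$, since $w_1(q)=-7+1.1\sqrt{37}<0$ and $w_2(q)=-1$. With $\epsilon=0$ instead, the weights $\alpha=(\frac{13}{24},\frac{11}{24})$ give $q_\alpha=(\frac74,-1)$ and $S(\alpha)=1$, although $\sigma=1$. So neither part of Theorem~\ref{th:descent} holds without its condition on the weights.
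\end{example}

\begin{example}[Errors in the function values]\label{ex:xi}
Let $f_1=f_2=\frac12(x_1^2+9x_2^2)$, $\epsilon=0$ and $\xi_1=\xi_2=20t^2$ with $t>0$. Then $\Pex=\{f_1\le40t^2\}$ is bounded and connected. The point $x=(9t,t)$ lies outside this set, since $f_1(x)=45t^2$. We have $p(x)=-9(t,t)$, and for all $u\in\R$,
\[
 f_1(x)-f_1\big(x-u(t,t)\big)=(18u-5u^2)\,t^2\le16.2\,t^2<\xi_1 .
\]
No positive step length satisfies \eqref{eq:armijo}, however it is chosen. So $x$ is a fixed point, and $x\in Q_\infty$ whenever $x\in Q$. This refutes Theorems~4.4(a) and~4.5 of \cite{PD17}. Since $\sigma(x)=9\sqrt2\,t$, the term of order $\sqrt{\xi_*}$ in $r$ is necessary.
\end{example}

\begin{example}[The constant]\label{ex:constant}
Let $\xi=0$, $\epsilon=(1,1)$ and $1<m<1/(1-c)$. Take linear objectives with
\[
 \nabla f_1=(0,m+1),\quad\nabla f_2=(M,m-1),\qquad a_1=(0,m),\quad a_2=(M,m).
\]
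Then $p=(0,-m)$. For $i=2$ and $h>0$, condition \eqref{eq:armijo} reads $(1-c)m\ge1$, which is false. So every point is fixed, while $\sigma\to m+1>2$ as $M\to\infty$. Letting $m\to1/(1-c)$ shows that the value $r=\frac{2-c}{1-c}\epsilon_*$ for $\xi=0$ is optimal in Theorem~\ref{th:accumulation}.
\end{example}

\begin{example}[Connectedness]\label{ex:connected}
Let $\epsilon=\xi=0$, so that $\Pex=\Psub$, and consider on $\R^2$
\[
 f_1(x)=\tfrac14\big(\|x\|^2-1\big)^2,\qquad f_2(x)=\tfrac12\|x-(2,0)\|^2 .
\]
The gradients are $(\|x\|^2-1)x$ and $x-(2,0)$. Off the first axis, $x$ and $x-(2,0)$ are linearly independent, so $x$ is substationary exactly when $\|x\|=1$. A point $(t,0)$ is substationary exactly when $(t^3-t)(t-2)\le0$. Hence $\Psub$ is the union of the unit circle and $([-1,0]\cup[1,2])\times\{0\}$, which is bounded and connected. Let $Q$ be any compact neighborhood of it.

For small $t\ge0$ we have $p(t,0)=(t-t^3,0)$, and $h=1$ satisfies \eqref{eq:armijo}. For $f_1$ this follows from concavity along the axis near the origin. For $f_2$ it follows from $\frac12(t-t^3)\le(1-c)(2-t)$. Thus $g(t,0)=(2t-t^3,0)$. For small $\delta>0$, the segment $I=[0,\delta]\times\{0\}$ therefore satisfies $I\subset Q$ and $I\subset g(I)$. By \eqref{eq:survive}, $(\delta,0)\in Q_\infty\setminus\Psub$.

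This refutes Theorem~4.5 of \cite{PD17} for exact data, and also the result of \cite{DSH05} in the form quoted as Theorem~4.2 in \cite{PD17}. The cause is the known fact that the selection step (ii) retains unstable manifolds \cite{DH97}.
\end{example}

\begin{example}[Attained error bounds]
On $\R$, let $f_1=x^3/3$, $f_2=x^3/3+x$, $a_i=f_i'+1$, $\epsilon=(1,1)$, $\xi=0$ and $c\le\frac1{12}$. With $u=x^2+1$, the first pass returns $p=-u$. Since $f_1(x)-f_1(x-u)\ge u^3/12\ge cu^2$, the value $h=1$ satisfies \eqref{eq:armijo} for both objectives. So $g(x)\le x-1$ everywhere and $Q_\infty=\emptyset$, although $\Psub=\{0\}$. The proviso in Theorem~\ref{th:original}(a) cannot be omitted.
\end{example}

\section{Conclusion}\label{sec:conclusion}
The descent criterion of \cite{PD17} reduces to the identity \eqref{eq:identity}, and the convergence analysis reduces to Lemma~\ref{lem:stall} and one maximization. The original algorithm does not satisfy the enclosure stated for it. It does converge as the errors vanish when all substationary points are Pareto optimal. With the residual test, the stated enclosure holds in the limit without convexity or connectedness. As in \cite{PD17}, both selection steps refer to all points of a box. A realization with finitely many sample points needs an additional error estimate, for which the overapproximations of \cite{Rie17} are a natural starting point.

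\end{document}
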